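\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{A sharp dimension threshold for the order of\\ non-symplectic integrators in optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study how accurately the value function of an optimal control problem is recovered from its discretised optimality conditions. The problems have smooth affine-controlled second-order dynamics, a quadratic control cost, a terminal cost and a fixed horizon. The error is measured uniformly over a compact set of data in $\R^d$, consisting of the initial state and any parameters of the terminal cost. Symplectic integrators of order $p$ keep this order. For generic terminal costs, we prove that every one-step integrator of order $p$ has order at least $p$ if $d\le12$, at least $4p/5$ if $d=13,14$, at least $2p/3$ if $d=15$, and some positive order for every $d$. For $d\ge13$, the order is at most $4p/(\lceil d/2\rceil-2)$ on a non-empty open set of terminal costs, provided that the integrator has a symplecticity defect of order $p$ in the costate directions along a linearly controllable free motion. When the data are the initial states, the threshold is thus seven degrees of freedom. From there on, the hypothesis holds for the classical Runge-Kutta method and all non-Gauss collocation methods, on generic systems with one input per degree of freedom.

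\medskip
\noindent\textbf{Keywords:} \textit{optimal control, value function, symplectic methods, variational integrators, order reduction, degenerate minima.}

\medskip
\noindent\textbf{Mathematics Subject Classification:} 49M05, 49M25, 58K35, 65L10, 65P10.

\section{Introduction}

The optimal trajectories of a controlled mechanical system solve a Hamiltonian boundary value problem in state-adjoint space, which suggests the use of symplectic integrators. The familiar advantages of these integrators, however, concern long times. An optimal control problem (OCP) is posed on a fixed interval, where any method of order $p$ approximates the flow to order $p$.

Konopik, Leyendecker, Maslovskaya, Ober-Bl\"obaum and Sato Mart\'in de Almagro \cite{source} recently constructed variational integrators for the Lagrangian formulation of second-order OCPs given in \cite{newlag}. In support of symplecticity they point to the work of McLachlan and Offen \cite{MO19,MO20}, who showed that symplectic methods preserve the generic bifurcations of Hamiltonian boundary value problems, while other methods break the umbilic ones. They leave open what this means for optimal control. The question is delicate, because an umbilic is never a minimum, so its destruction need not affect the optimum.

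The existing theory approaches the matter from several sides. Direct Runge-Kutta discretisations are equivalent to symplectic indirect ones \cite{hager,bonnans,sanzserna}, with error estimates under a coercivity assumption \cite{hager}. Near a coercive minimiser, though, non-symplectic indirect methods converge with their full order too. Sandberg and Szepessy \cite{sandberg} proved convergence rates for the value function computed by the symplectic Euler method. The preservation of bifurcations in OCPs was considered in \cite{OOB}. Chyba, Hairer and Vilmart \cite{CHV} found symplectic methods superior close to a critical value of the Hamiltonian, but observed no advantage for an orbital transfer or a submerged rigid body.

Our goal is to decide when symplecticity affects the order of convergence in a way that survives perturbation of the problem. For each datum $a$ in a compact set $K\subset\R^d$, let $V(a)$ be the optimal value and $V_h(a)$ the least cost among the solutions of the discrete optimality conditions in a large ball. For integrators of order $p$ we obtain the following orders for $\sup_K|V_h-V|$.
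\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $d\le12$ & $d=13,14$ & $d=15$ & $d\ge16$\\\hline
symplectic, every terminal cost & $\ge p$ & $\ge p$ & $\ge p$ & $\ge p$\\
arbitrary, generic terminal cost & $\ge p$ & $\ge 4p/5$ & $\ge 2p/3$ & $>0$\\
non-symplectic, open set of costs & & $\le 4p/5$ & $\le 2p/3$ & $\le\frac{4p}{\lceil d/2\rceil-2}$
\end{tabular}
\end{center}
The first row is elementary and serves as a benchmark. The other two rows are the main results, Theorems~\ref{thm:generic} and~\ref{thm:reduction}. The last row assumes linear controllability along one free motion and a symplecticity defect of order exactly $p$ in the costate directions there (Hypotheses \ref{H1} and \ref{H2} with $r=p$). Thus, although bifurcation diagrams break as soon as there are three parameters, the generic order of the value function is unaffected until there are thirteen.

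The loss of order has a simple origin. With enough parameters, the cost functional can stably develop a small, almost level circular valley. A non-symplectic integrator adds a circulation to its differential. This removes all solutions from the valley and leaves only the one on the hill that it encloses. The underlying singularities belong to the series $(x^2+y^2)^2+cx^\ell$ in Vasil'ev's classification of minima \cite{vasiliev}. The description of a non-symplectic discretisation as a non-gradient perturbation of a gradient is due to \cite{MO19,MO20}. Most of our work goes into showing that nothing worse can happen for $d\le15$.

Section~\ref{sec:setting} defines the continuous and discrete problems and moves the discretisation error into the terminal condition. The upper bounds for the error are derived in Section~\ref{sec:generic} and the lower bounds in Section~\ref{sec:reduction}. Finally, Section~\ref{sec:RK} verifies the hypotheses of the lower bounds for Runge-Kutta methods.

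\section{Optimal values in the continuous and discrete setting}\label{sec:setting}

\subsection{Continuous setting}

Let $x=(q,v)\in\R^{2n}$ and fix $T>0$. We consider the OCP
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{u\in L^2}\quad&\J_a(u)=\phi(x(T),\mu)+\frac12\int_0^T|u|^2\,dt,\\
\text{subject to}\quad&\dot q=v,\qquad \dot v=f(q,v)+\rho(q)u,\qquad x(0)=x^0.
\end{aligned}
\end{equation}
Throughout, $f$ and $\rho$ are smooth, $f$ grows at most linearly and $\rho$ is bounded. A control metric $\mathrm g(q)$ as in \cite{source} is accommodated by replacing $\rho$ with $\rho\,\mathrm g^{-1/2}$. The system may be under-actuated. The \emph{data} are
\[
a=(x^0,\mu)\in K\subset\R^{2n}\times\R^\nu,\qquad d=2n+\nu,
\]
where $K$ is compact and $\nu=0$ is allowed. The optimal value is denoted by $V(a)$. The terminal cost belongs to the space $\F$ of positive smooth functions, with the topology of locally uniform convergence of all derivatives. We write $d\phi$ for its differential in $x$.

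The endpoint map $E_a(u)=x(T)$ is smooth in $(a,u)$, and it is sequentially continuous when $L^2$ carries the weak topology, see e.g.\ \cite{trelat}. This gives the following

\begin{lemma}\label{lem:compact}
Let $a_j\to a$ and $\phi_j\to\phi$ in $\F$. If the cost of $u_j$ for $(a_j,\phi_j)$ exceeds the infimum by $o(1)$, then a subsequence of $u_j$ converges in $L^2$ to a minimiser for $(a,\phi)$. In particular, minimisers exist, and the set $\mathcal M(\phi)$ of pairs $(a,u)$ with $a\in K$ and $u$ optimal is compact.
\end{lemma}
\begin{proof}
Comparison with the zero control bounds $\|u_j\|$. Pass to a weak limit $u$, so that the endpoints converge. For every control $u'$,
\[
\J^\phi_a(u)\le\liminf\J^{\phi_j}_{a_j}(u_j)\le\limsup\J^{\phi_j}_{a_j}(u_j)\le\J^\phi_a(u').
\]
Hence $u$ is optimal, and the choice $u'=u$ gives $\|u_j\|\to\|u\|$.
\end{proof}

Let $\lambda=(\lambda_q,\lambda_v)$, $z=(x,\lambda)$ and $\omega=d\lambda\wedge dx$. Denote by $\varphi_t$ the local flow of Pontryagin's Hamiltonian
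\[
\mathcal H(z)=\lambda_q^\top v+\lambda_v^\top f(q,v)+\tfrac12|\rho(q)^\top\lambda_v|^2,
\]
and by $u[z_0]=\rho^\top\lambda_v$ the control along $\varphi_t(z_0)$. By the adjoint equation, a control satisfies $u=dE_a(u)^*\lambda_T$ if and only if it is the control of a Hamiltonian trajectory with $x(0)=x^0$ and $\lambda(T)=\lambda_T$. The critical points of $\J_a$ therefore correspond to the \emph{extremals}, i.e.\ the Hamiltonian trajectories with
\begin{equation}\label{eq:bc}
x(0)=x^0,\qquad\lambda(T)=-d\phi(x(T),\mu).
\end{equation}
Given $\phi$, we fix an arbitrary open ball $B_R\subset\R^{4n}$ that contains all optimal extremals for $a\in K$.

\subsection{Discrete setting}

\begin{definition}
An \emph{integrator of order $p\ge1$} is a family of maps $\psi_h$, defined and smooth in $(h,z)$ on every ball for small $|h|$, with $\psi_h=\varphi_h+O(h^{p+1})$. It is \emph{symplectic} if $\psi_h^*\omega=\omega$. We take $h=T/N$ and write $\Psi_h=\psi_h^N$.
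\end{definition}

By the usual error analysis, $\Psi_h-\varphi_T=O(h^p)$ with all derivatives on compact subsets of the domain of $\varphi_T$. Moreover, if $h$ is small and a discrete trajectory stays in $B_R$, then the exact trajectory with the same initial value exists on $[0,T]$ and is $O(h^p)$-close to it.

\begin{definition}
A \emph{discrete extremal} for $a$ is a sequence $z_k=\psi_h^k(z_0)\in B_R$, $0\le k\le N$, that satisfies \eqref{eq:bc}. Its \emph{cost} may be evaluated by any rule that returns $\J_a(u[z_0])+O(h^p)$ uniformly. We let $V_h(a)$ be the infimum of these costs, with $\inf\emptyset=\infty$, and put
\[
e_h(\phi)=\sup_{a\in K}|V_h(a)-V(a)|.
\]
\end{definition}

Both exact evaluation and quadratures of order $p$ are admissible rules. Since $u[z_0]$ is an admissible control, we always have
\begin{equation}\label{eq:below}
V_h\ge V-O(h^p)\quad\text{on }K.
\end{equation}

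\begin{remark}
The Lagrangian of \cite{newlag,source} is $\dot\lambda_v^\top\dot q+\lambda_v^\top f+\frac12|\rho^\top\lambda_v|^2$, with momenta $p_q=-\lambda_q$ and $p_\lambda=v$. Under this identification the low-order schemes of \cite{source} are symplectic integrators in the above sense, and their boundary conditions are \eqref{eq:bc}.
\end{remark}

The whole discretisation error can be placed in the terminal condition, as shown in the following

\begin{proposition}\label{prop:backward}
Let $a_*\in K$. The set of optimal endpoints for $a_*$ has a neighbourhood $U$, a finite union of balls, with the following property. For $a\in K$ near $a_*$ and small $h$ there is a one-form $\beta_{a,h}$ on $U$, of size $O(h^p)$ with all derivatives uniformly in $a$, such that every solution $u$ of
\begin{equation}\label{eq:perturbed}
d\J_a(u)+(E_a^*\beta_{a,h})(u)=0,\qquad E_a(u)\in U,
\end{equation}
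equals $u[z_0]$ for a discrete extremal. In particular, $V_h(a)\le\J_a(u)+O(h^p)$. If the integrator is symplectic, then $\beta_{a,h}$ is exact.
\end{proposition}
\begin{proof}
Near the terminal points of the optimal extremals, the map $\Theta_h=\Psi_h\circ\varphi_T^{-1}$ is $O(h^p)$-close to the identity with all derivatives. For small $U$, the implicit function theorem gives $\beta=\beta_{a,h}=O(h^p)$ such that $\Theta_h$ maps
\[
\iota(x)=\bigl(x,-d\phi(x,\mu)-\beta(x)\bigr)
\]
into the graph of $-d\phi$ for all $x\in U$. A solution of \eqref{eq:perturbed} is the control of a Hamiltonian trajectory that starts over $x^0$ and ends at $\iota(E_a(u))$. The discrete trajectory with the same initial value stays in $B_R$ and satisfies \eqref{eq:bc}.

Let $\vartheta=\lambda^\top dx$. If $\psi_h$ is symplectic, then $\psi_h^*\vartheta-\vartheta$ is closed on $B_R$, hence exact. Summation over the steps shows that $\Psi_h^*\vartheta-\vartheta$ is exact. The same holds for the Hamiltonian flow, and thus for $\Theta_h$. Now $(\Theta_h\circ\iota)^*\vartheta$ is exact, because $\vartheta$ is exact on the graph of $-d\phi$. Therefore $\iota^*\vartheta=-d\phi-\beta$ is exact too.
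\end{proof}

\begin{corollary}\label{cor:symplectic}
A symplectic integrator of order $p$ has $e_h(\phi)=O(h^p)$ for every $\phi\in\F$.
\end{corollary}
\begin{proof}
By \eqref{eq:below} and compactness, it suffices to bound $V_{h_j}(a_j)-V(a_j)$ from above along sequences $h_j\to0$, $a_j\to a_*$. Write $\beta_{a_j,h_j}=d\gamma_j$ with $\gamma_j=O(h_j^p)$. Choose a compactly supported cut-off function $\chi(x,\mu)$ on $U\times\R^\nu$ that equals $1$ near the optimal endpoints for $a_*$ when $\mu$ is near $\mu_*$. Let $u_j$ be optimal for $(a_j,\phi+\chi\gamma_j)$. By Lemma~\ref{lem:compact}, $u_j$ solves \eqref{eq:perturbed} for large $j$. Its original cost is at most $V(a_j)+2\sup|\chi\gamma_j|$.
\end{proof}

\section{Order of convergence for generic terminal costs}\label{sec:generic}

For a general integrator, \eqref{eq:perturbed} is not a variational equation. To solve it near the optimal level, we first restrict the minima that can occur, and then study their perturbations.

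\subsection{Minima in generic families}

The \emph{corank} of a critical point is the dimension of the kernel of its Hessian. Its \emph{local algebra} is the ring of function germs modulo the ideal of the first partial derivatives, and the dimension of this algebra is the \emph{Milnor number}. We use the following classical facts \cite{AGV,brocker}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} \emph{Splitting.} Near a local minimum of $G_{a_*}$ of corank $\kappa$, a smooth family $G_a$ equals $G_a'(\zeta)+|w|^2$ with $\zeta\in\R^\kappa$, in coordinates that depend smoothly on $a$. The \emph{residual germ} $G'_{a_*}$ is unique up to a change of coordinates.
\item\label{S2} \emph{Determinacy and versality.} A germ $G$ with Milnor number at most $m$ is equivalent to every germ with the same $(m+1)$-jet, and the monomials of degree less than $m$ span its local algebra. If $e_1,\dots,e_k$ span this algebra, then every smooth family through $G$ equals $G+\sum t_i(a)e_i$ in coordinates that depend smoothly on $a$. The $t_i$ are smooth and vanish at $a_*$.
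\item\label{S3} \emph{Tougeron's theorem.} In a fixed number of variables, having Milnor number greater than $m$ is an algebraic condition on a finite jet, whose codimension tends to infinity with $m$.
\end{enumerate}
Choose $m_d$ so that for $m=m_d$ the codimension in \ref{S3}, counted among critical jets, exceeds $d$ in any number $c\le d$ of variables. Put $\ell_d=\max\{6,\lceil d/2\rceil\}$. Constant terms of germs are disregarded.

\begin{definition}
A local minimum is \emph{$d$-regular} if its Milnor number is at most $m_d$ and, in the case $d\le15$, one of the following holds:
\begin{enumerate}
\item its corank is at most one;
\item its corank is two, the $4$-jet of the residual germ is non-zero, and the $\ell_d$-jet of this germ is not the jet of a square.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:codim}
In $c\le d$ variables, the jets of a fixed sufficiently high order of all minima that are not $d$-regular lie in a closed semi-algebraic set $\Sigma$ of codimension greater than $c+d$.
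\end{lemma}
\begin{proof}
Criticality imposes $c$ conditions, and we count the additional ones. Large Milnor numbers are covered by the choice of $m_d$, so let $d\le15$ and $\ell=\ell_d$.

At a minimum, the cubic part of the residual germ vanishes. Corank $\kappa\ge3$ therefore imposes $\binom{\kappa+1}2+\binom{\kappa+2}3\ge16$ conditions. Corank two imposes $3$ conditions. On this stratum the residual jet is locally a submersive function of the jet, since terms in the kernel variables can be added freely. If the residual $4$-jet of a minimum vanishes, so does its $5$-jet, which gives $3+4+5+6=18$ conditions. Finally, the $\ell$-jet of a square $g^2=O(|\zeta|^4)$ depends only on the terms of $g$ of degrees $2,\dots,\ell-2$. The number of conditions is then at least
\[
3+\sum_{i=3}^{\ell}(i+1)-\sum_{i=2}^{\ell-2}(i+1)=2\ell+1>d.
\]
All these sets are semi-algebraic, so taking closures preserves their dimensions.
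\end{proof}

To pass from $L^2$ to finitely many variables, let $(a_*,u_*)\in\mathcal M(\phi)$. The Hessian of $\J_{a_*}$ at $u_*$ is the operator $\delta u\mapsto\delta u-\delta(\rho^\top\lambda_v)$, where the variations solve the linearised state and adjoint equations with the linearisation of \eqref{eq:bc}. The second term is bounded from $L^2$ to $H^1$. The Hessian is thus a non-negative compact perturbation of the identity.

The map $dE_{a_*}(u_*)$ is injective on its kernel $\mathcal N$. Indeed, an element of $\mathcal N$ yields a solution of the linearised Hamiltonian system, and $\delta x(T)=0$ implies $\delta\lambda(T)=0$. Hence $c=\dim\mathcal N\le2n$, and we can choose a linear map $\pi:\R^{2n}\to\R^c$ such that $\pi\,dE_{a_*}(u_*)$ is an isomorphism on $\mathcal N$. As local coordinates we take $\zeta=\pi E_a(u)$ and the orthogonal projection $w$ of $u-u_*$ onto $\ker(\pi\,dE_{a_*}(u_*))$. Then $\partial_w^2\J$ is coercive at $(a_*,u_*)$, so the equation $\partial_w\J_a=0$ determines $w=w_a(\zeta)$. We call
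\begin{equation}\label{eq:reduced}
G_a(\zeta)=\J_a(\zeta,w_a(\zeta))
\end{equation}
a \emph{reduced cost}. Minimisers of $\J_a$ in the chart correspond to minimisers of $G_a$.

\begin{remark}\label{rem:elimination}
This elimination is compatible with perturbations. Let $\gamma$ be a one-form of $C^2$-norm $O(\eps)$. The solution of $\partial_w\J_a+\gamma_w=0$ is $w_a(\zeta)+O(\eps)$ in $C^2$. Its insertion into $\partial_\zeta\J_a+\gamma_\zeta$ gives $dG_a+\beta$ with $\|\beta\|_{C^2}=O(\eps)$. Each zero $\zeta$ of this form yields a zero of $d\J_a+\gamma$ of cost $G_a(\zeta)+O(\eps)$. The same applies to the variables $w$ in \ref{S1}.
\end{remark}

\begin{proposition}\label{prop:generic}
There is an open dense set $\mathcal G\subset\F$ such that, for $\phi\in\mathcal G$, every point of $\mathcal M(\phi)$ is a $d$-regular minimum of a reduced cost.
\end{proposition}
\begin{proof}
Fix $\phi_0\in\F$ and cover $\mathcal M(\phi_0)$ by the interiors of finitely many charts as above, in which $(a,\zeta)$ ranges over compact sets. By Lemma~\ref{lem:compact} and the implicit function theorem, $\phi_0$ has an open neighbourhood $\mathcal V$ on which the same charts cover $\mathcal M(\phi)$ and define reduced costs $G^\phi_a$. These depend continuously on $\phi$.

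In each chart, require that no jet of $G_a^\phi$ lies in $\Sigma$. This condition is open in $\mathcal V$. To see that it is dense, add $P\circ\pi$ to $\phi$, where $P$ is a small polynomial of degree at most the order of the jets, cut off outside a large ball. This replaces $G^\phi_a$ by $G^\phi_a+P$. The polynomials for which the condition fails form a smooth image of a subset of $\R^{d+c}\times\Sigma$. By Lemma~\ref{lem:codim}, this is a null set. Intersecting over the charts, and taking the union over $\phi_0$, gives $\mathcal G$.
\end{proof}

\subsection{Perturbation of a minimum in any dimension}

From now on we identify one-forms with vector fields. We write $\D$ for a closed ball centred at the origin.

\begin{proposition}\label{prop:anydim}
For all $m$ and $c$ there is $\theta>0$ with the following property. Let $G_0$ be a polynomial of degree at most $m$ on $\R^c$ with a local minimum of finite Milnor number at $0$, and let $\D$ be small. If $G$ is a polynomial of degree at most $m$ near $G_0$, and $\beta$ is continuous with $|\beta|\le\eps$ for small $\eps$, then $\nabla G+\beta$ has a zero in $\D$ at which $G\le\min_\D G+O(\eps^\theta)$, uniformly in $G$ and $\beta$.
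\end{proposition}
\begin{proof}
The origin is an isolated complex critical point. Hence there is a compact ball $\mathcal C$ of polynomials around $G_0$ whose members have finitely many critical points in $\D$ and attain their minimum over $\D$ in the interior.

Call a closed ball $B\subset\D$ with outer normal $\mathbf n$ \emph{admissible} for $(G,\eps)$ if, on $\partial B$, the distance from $\nabla G$ to the ray $\R_{\le0}\mathbf n$ exceeds $\eps$. The linear homotopy from $\nabla G+\beta$ to $\mathbf n$ then has no zero on $\partial B$, so $\nabla G+\beta$ vanishes in $B$. Put
\[
t(\eps)=\sup_{G\in\mathcal C}\ \inf_{B\text{ admissible}}\Bigl(\max_BG-\min_\D G\Bigr).
\]
Near a common zero, two non-negative polynomials cannot have non-zero gradients in opposite directions \cite[Corollary 3.4]{milnor}. Apply this to $G-\min_\D G$ and the squared distance from a minimiser; the statement is local. It shows that every small ball centred at the minimiser is admissible for some $\eps>0$. Admissibility is open in $G$, so compactness of $\mathcal C$ gives $t(\eps)\to0$ as $\eps\to0$.

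By quantifier elimination \cite{BCR}, for small $\eps$ the function $t$ is semi-algebraic and satisfies a non-trivial polynomial equation whose degree is bounded in terms of $m$ and $c$. Its Puiseux expansion gives $t(\eps)=O(\eps^\theta)$, where $1/\theta$ is this bound.
\end{proof}

\subsection{Perturbation of a minimum in the plane}

In corank two we can find the exact exponent. In this subsection $x$ and $y$ denote real coordinates. We begin with an observation on quartics.

\begin{lemma}\label{lem:quartic}
Let $P(x)=(x^2-s)^2+Bx+k$ be non-negative on $\R$. If $s\ge0$, then $k\ge0$. If $x_-<x_+$ and $P(x_\pm)\le\delta<M=\max_{[x_-,x_+]}P$, then
\[
s>0,\qquad k\le\delta,\qquad|B|\sqrt s\le\delta,\qquad s^2\le M\le s^2+2\delta,
\]
and $x_\pm/\sqrt s\to\pm1$ as $\delta/M\to0$.
\end{lemma}
\begin{proof}
The first claim follows from $2k=P(\sqrt s)+P(-\sqrt s)$. Under the second assumption, $P$ has three critical points, so $s>0$ and
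\[
c_-<-\sqrt{s/3}<c_0<\sqrt{s/3}<c_+,\qquad 0\le P(c_\pm)\le\delta,\qquad P(c_0)=M.
\]
As a function of $B$, the difference $P(c_+)-P(c_-)$ vanishes at $0$ and has derivative $c_+-c_->\sqrt s$. Thus $|B|\sqrt s\le\delta$. Choosing the sign for which $Bc_\pm\ge0$ gives $k\le\delta$. Next, $s^2\le P(0)\le P(c_0)\le s^2+2\delta$. Finally, $t=x_\pm/\sqrt s$ satisfies $s^2(t^2-1)^2\le\delta(1+|t|)$, and the signs follow from $x_-<c_0<x_+$.
\end{proof}

We also need Yomdin's bound on near-critical values \cite{yomdin,YC}: for a polynomial $G$, the set $G(\{|\nabla G|\le\eps\}\cap\D)$ has measure at most $C\eps$, where $C$ depends only on the degree and on $\D$.

\begin{proposition}\label{prop:plane}
Let $\ell\ge6$, and let
\begin{equation}\label{eq:normalform}
G_j(x,y)=\bigl(x^2-s_j(y)\bigr)^2+B_j(y)x+k_j(y)
\end{equation}
be polynomials of bounded degree that converge to a polynomial $G_0$ of the same form. Assume that $G_0$ has zero $3$-jet at the origin, is positive on $\D\setminus\{0\}$, and that the orders of vanishing at $y=0$ satisfy
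\begin{equation}\label{eq:nonsquare}
\operatorname{ord}k_0\le\ell\quad\text{or}\quad\operatorname{ord}B_0\le\ell-1.
\end{equation}
Let $\|\beta_j\|_{C^2}\le\eps_j$ with $0<\eps_j\to0$. Then, for large $j$, the field $\nabla G_j+\beta_j$ has a zero in $\D$ at which
\[
G_j\le\min_\D G_j+O\bigl(\eps_j^{4/(\ell-2)}\bigr).
\]
\end{proposition}
\begin{proof}
We drop the index $j$, normalise $\min_\D G=0$ and put $\xi=\nabla G+\beta$. The constants implied by $\lesssim$ are independent of $j$.

\emph{Step 1: a closed orbit.} Yomdin's bound provides a level $0<\delta\lesssim\eps$ on which $|\nabla G|>\eps$. The non-empty compact set $\{G\le\delta\}\cap\D$ shrinks to the origin and is forward invariant under the flow of $-\xi$. If it contains a zero of $\xi$, we are done. Otherwise, by the Poincar\'e-Bendixson theorem, it contains a closed orbit $\Gamma$, and the open region $D$ enclosed by $\Gamma$ contains a zero of $\xi$. As $\xi$ is tangent to $\Gamma$, Stokes' theorem gives
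\begin{equation}\label{eq:stokes}
\int_\Gamma|\xi|=\Bigl|\int_Dd\beta\Bigr|\lesssim\eps\,\operatorname{area}(D),
\end{equation}
where the first integral is with respect to arc length. Write $\max_{\overline D}G=\alpha^4$, so that $\alpha\to0$. It remains to prove $\alpha^{\ell-2}\lesssim\eps$. Suppose instead that, along a subsequence,
\begin{equation}\label{eq:contra}
\eps=o(\alpha^{\ell-2}),\qquad\text{and hence}\qquad\delta=o(\alpha^4).
\end{equation}

\emph{Step 2: horizontal slices.} For $y$ near $0$, all critical points of $G(\cdot,y)$ are near $0$, so this quartic is non-negative on $\R$. Let the maximum $\alpha^4$ be attained at $(x_*,y_*)\in D$. Apply Lemma~\ref{lem:quartic} to the component of the horizontal slice of $D$ through this point. It gives $s(y_*)=\alpha^2(1+o(1))$ and $(0,y_*)\in D$.

Let $I$ be the component of $\{y:(0,y)\in D,\ s(y)>\alpha^2/2\}$ that contains $y_*$, and let $L$ be its length. On $\overline I$ we have $G(0,y)\ge s^2>\delta$, so $(0,y)\notin\Gamma$. Hence $s=\alpha^2/2$ at both ends of $I$. Since $s''$ is bounded,
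\begin{equation}\label{eq:aL}
\alpha\lesssim L.
\end{equation}
For $y\in I$, let $(x_\pm(y),y)\in\Gamma$ be the ends of the component of the slice through $(0,y)$. Lemma~\ref{lem:quartic} gives, uniformly on $I$,
\begin{equation}\label{eq:slices}
\tfrac12\alpha^2<s\le\alpha^2,\qquad x_\pm=\pm\sqrt s\,(1+o(1)),\qquad|k|+\alpha|B|\lesssim\eps.
\end{equation}

\emph{Step 3: the shape of the orbit.} Polynomials of bounded degree satisfy Markov's inequality $L^i\|P^{(i)}\|_I\lesssim\|P\|_I$ in the supremum norm on $I$. We claim that
\begin{equation}\label{eq:L3}
L^3=o(\alpha^2).
\end{equation}
Markov's inequality and \eqref{eq:nonsquare}--\eqref{eq:slices} give $\alpha L^{\ell-1}\lesssim\eps=o(\alpha^{\ell-2})$. This implies \eqref{eq:L3} when $\ell\ge7$, since then $3(\ell-3)/(\ell-1)\ge2$.

Let $\ell=6$. If $\operatorname{ord}k_0\le6$, then $L^6\lesssim\eps=o(\alpha^4)$. If $s_0''(0)\ne0$, then $L^2\lesssim\alpha^2$. The remaining case cannot occur. In it, $s_0=O(y^3)$, $k_0=O(y^7)$ and $|B_0|\gtrsim|y|^5$. On one side of $0$ we have $s_0\ge-Cy^4$. There choose $x$ with $x^2=\max(s_0,0)+|y|^{7/2}$ and $B_0x<0$. Then $G_0\le O(|y|^7)-c|y|^{27/4}<0$ for small $y$, contrary to the assumption. This proves \eqref{eq:L3}.

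Put $x=\alpha X$ and $y=y_c+LY$, where $y_c$ is the midpoint of $I$. Along a subsequence, $s/\alpha^2$ converges to a polynomial $\sigma(Y)$, of degree at most two by \eqref{eq:L3}. It equals $1/2$ at $Y=\pm1/2$ and has maximum $1$ in between, so $\sigma=1-2Y^2$. By \eqref{eq:slices}, and since the degrees are bounded,
\[
\alpha^{-4}G\longrightarrow(X^2+2Y^2-1)^2\quad\text{locally uniformly.}
\]
Thus $G>\delta$ on the boundary of the rectangle $|X|\le2$, $|Y|\le1$. The curve $\Gamma$ meets this rectangle and hence lies inside it, so $\operatorname{area}(D)\le8\alpha L$. Projecting $\Gamma$ to the $y$-axis in \eqref{eq:stokes}, we find a set $I'\subset I$ of measure at least $L/2$ on which
\begin{equation}\label{eq:small}
|\xi(x_\pm(y),y)|\lesssim\eps\alpha\quad\text{for both signs.}
\end{equation}

\emph{Step 4: the valley is not level enough.} Differentiation of \eqref{eq:normalform} gives the identity
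\[
\xi_2+\frac{s'}{2x}\,\xi_1=\frac{s'}{2x}(B+\beta_1)+B'x+k'+\beta_2,
\]
where subscripts denote components. At the points $(x_\pm,y)$ we have $|s'/x|\lesssim\alpha/L\lesssim1$. Define the polynomials
\[
\tilde B=B+\beta_1(0,y_c),\qquad Q=k'+\beta_2(0,y_c)+\partial_y\beta_2(0,y_c)(y-y_c).
\]
They differ from $B+\beta_1$ and $k'+\beta_2$ by $O(\eps L)$ and $O(\eps\alpha+\eps L^2)$, respectively, and $L^2=o(\alpha)$ by \eqref{eq:L3}. Therefore \eqref{eq:small} yields
\begin{equation}\label{eq:valley}
\frac{s'\tilde B}{2x_\pm}+\tilde B'x_\pm+Q=O(\eps\alpha)\quad\text{on }I'.
\end{equation}
Let $A=\alpha\|\tilde B\|_I+L\|Q\|_I$. Since $\operatorname{ord}B_0\ge3$ and $\operatorname{ord}k_0\ge4$, the added terms do not affect the non-zero derivative provided by \eqref{eq:nonsquare}. Markov's inequality gives $A\gtrsim\alpha L^{\ell-1}$, and so
\[
\eps\alpha L/A\lesssim\eps/L^{\ell-2}\lesssim\eps/\alpha^{\ell-2}\longrightarrow0.
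\]
Along a subsequence, $\alpha\tilde B/A$ and $LQ/A$ converge to polynomials $\hat B(Y)$ and $\hat Q(Y)$, not both zero. Multiply \eqref{eq:valley} by $L/A$. At every point that belongs to infinitely many of the rescaled sets $I'$, we obtain
\[
\pm\bigl(\sqrt\sigma\,\hat B\bigr)'+\hat Q=0\quad\text{for both signs.}
\]
These points form a set of measure at least $1/2$. Hence $\hat Q=0$ and the polynomial $\sigma\hat B^2$ is constant. As $\sigma$ is not constant, $\hat B=0$ too. This contradiction concludes the proof.
\end{proof}

\subsection{The generic error bound}

We can now prove the following

\begin{theorem}\label{thm:generic}
There are numbers $\theta_d>0$, depending only on $d$, with
\[
\theta_d=1\ \ (d\le12),\qquad\theta_{13}=\theta_{14}=\tfrac45,\qquad\theta_{15}=\tfrac23,
\]
such that the following holds. For every system \eqref{eq:ocp} and every compact $K\subset\R^d$ there is an open dense set $\mathcal G\subset\F$ such that, for each $\phi\in\mathcal G$, every integrator of order $p$ satisfies
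\[
e_h(\phi)=O(h^{\theta_dp}).
\]
\end{theorem}
\begin{proof}
Take $\mathcal G$ from Proposition~\ref{prop:generic}. By \eqref{eq:below} and Lemma~\ref{lem:compact}, it suffices to bound $V_{h_j}(a_j)-V(a_j)$ from above when $h_j\to0$ and $(a_j,u_j)\to(a_*,u_*)$ in $\mathcal M(\phi)$.

Apply Remark~\ref{rem:elimination} to \eqref{eq:perturbed}, first in a chart where the limit is $d$-regular and then in the coordinates of \ref{S1}. We obtain a smooth family $G_a$ in $\kappa$ variables, where $\kappa$ is the corank, and forms $\beta_j$ of $C^2$-norm at most $\eps_j=Ch_j^p$. The minimum of $G_{a_*}$ is strict, because its Milnor number is finite. On any small fixed neighbourhood of it, $\min G_{a_j}=V(a_j)$ for large $j$. By Proposition~\ref{prop:backward}, we need a zero of $dG_{a_j}+\beta_j$ at which $G_{a_j}\le V(a_j)+O(\eps_j^{\theta_d})$. This task is invariant under changes of coordinates that depend smoothly on $a$.

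For $d\ge16$, \ref{S2} turns $G_a$ into a family of polynomials of degree at most $m_d+1$, and Proposition~\ref{prop:anydim} applies.

Let $d\le15$, so that $\theta_d=4/(\ell_d-2)$. The case $\kappa=0$ is trivial. If $\kappa=1$, then $\beta_j=d\gamma_j$ with $\gamma_j=O(\eps_j)$, and we minimise $G_{a_j}+\gamma_j$.

Let $\kappa=2$. After a linear change of coordinates, the coefficient of $x^4$ in $G_{a_*}$ is positive. Regard $y$ as a parameter and apply \ref{S2} in the variable $x$. This brings $G_{a_*}$ into the form $x^4+A(y)x^2+B(y)x+C(y)$. By finite determinacy we may take $A$, $B$, $C$ to be polynomials. Division by $\partial_xG_{a_*}$ shows that the local algebra is spanned by finitely many monomials $x^iy^l$ with $i\le2$. By \ref{S2}, the whole family then has the form \eqref{eq:normalform}, with bounded degrees. Condition \eqref{eq:nonsquare} holds for $\ell=\ell_d$, since otherwise the $\ell$-jet would be that of $(x^2-s_0)^2$. Proposition~\ref{prop:plane} provides the required zero.
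\end{proof}

\section{Order reduction for non-symplectic integration schemes}\label{sec:reduction}

Fix an interior point $a_*=(x^0_*,\mu_*)$ of $K$. The Hamiltonian trajectory from $z_*=(x^0_*,0)$ is the free motion, $u=0$. We denote its final state by $x_*$ and introduce the hypotheses
\begin{enumerate}[label=H\arabic*]
\item\label{H1} The linearisation along the free motion is controllable on $[0,T]$, i.e.\ $dE_{a_*}(0)$ is onto.
\item\label{H2} Uniformly near $z_*$ we have $\Psi_h^*\omega-\omega=h^r\Omega+O(h^{r+1})$, where $\Omega$ is a continuous two-form whose restriction to the costate directions $\{\delta x=0\}$ at $z_*$ is non-zero.
\end{enumerate}
Hypothesis \ref{H1} holds for every fully actuated system. In \ref{H2} one necessarily has $r\ge p$.

\begin{theorem}\label{thm:reduction}
Let $\ell=\lceil d/2\rceil$. Assume that the system and an integrator of order $p$ satisfy \ref{H1} and \ref{H2} with $4r<(\ell-2)p$. Then there are a non-empty open set $\mathcal U\subset\F$ and $c>0$ such that, for every $\phi\in\mathcal U$ and all sufficiently small $h$,
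\[
e_h(\phi)\ge c\,h^{4r/(\ell-2)}.
\]
For $r=p$ the condition on $\ell$ means $d\ge13$.
\end{theorem}
\begin{proof}
Note that $\ell\ge7$ and $2\ell-1\le d$.

\emph{Step 1: local generating function.} At $z_*$, the matrix $\partial x(T)/\partial\lambda(0)$ is the product of $dE_{a_*}(0)\,dE_{a_*}(0)^*$ and the propagator of the adjoint equation. By \ref{H1} it is invertible. Hence points $(x^0,x)$ near $(x^0_*,x_*)$ are joined by a unique Hamiltonian trajectory with small costate. Its control cost $S(x^0,x)$ is smooth, with
\[
\partial_xS=\lambda(T),\qquad\partial_{x^0}S=-\lambda(0).
\]
For $x$ near $x_*$, the number $S(x_*^0,x)$ is the least control cost needed to reach $x$. Indeed, a control of least norm exists and is small. Since $dE_{a_*}$ is onto near $0$, this control has a small Lagrange multiplier, and so it belongs to the trajectory just described.

In the same way, $\Psi_h$ maps the small costates over $x^0$ to the graph of a one-form $\sigma_{x^0,h}$ defined near $x_*$. It satisfies $\sigma_{x^0,h}=d_xS+O(h^p)$ with all derivatives in $(x^0,x)$. Discrete extremals that start near $z_*$ correspond to zeros of
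\begin{equation}\label{eq:eta}
\eta_{a,h}=\sigma_{x^0,h}+d\phi=dF_a+O(h^p),\qquad F_a=S(x^0,\cdot)+\phi(\cdot,\mu).
\end{equation}
When the graph is parametrised by the initial costate, $d\eta_{a,h}$ is the restriction of $\Psi_h^*\omega$ to the fibre over $x^0$. By \ref{H2}, it equals $h^r\Omega+O(h^{r+1})$ there.

\emph{Step 2: the terminal cost.} The functions $\xi_i=\partial_{x_i^0}S(x^0_*,\cdot)$ are coordinates centred at $x_*$. By \ref{H2}, we can choose the linear coordinates for $x^0$ so that $\Omega(\partial_{\xi_1},\partial_{\xi_2})\ne0$ at the origin. Put $\zeta=\xi_1+i\xi_2$, and let $P_1,\dots,P_{2\ell-1}$ be the polynomials
\[
\operatorname{Re}\zeta,\quad\operatorname{Im}\zeta,\quad|\zeta|^2,\quad\operatorname{Re}\zeta^k,\ \operatorname{Im}\zeta^k\quad(2\le k\le\ell-1).
\]
If $d$ is even, put $P_d=0$. We use the coordinates $y=(\zeta,w)$ with $w_i=\xi_i-P_i(\zeta)$ for $3\le i\le2n$. They agree with $\xi$ to first order. Define
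\[
\phi_0=C_0+1-\chi+\chi\Bigl(|w|^2+|\zeta|^4-S(x^0_*,\cdot)+\sum_{i=1}^\nu(\mu-\mu_*)_iP_{2n+i}(\zeta)\Bigr).
\]
Here $0\le\chi(x,\mu)\le1$ is a cut-off function with small support that equals $1$ near $(x_*,\mu_*)$, and $C_0$ is large enough to make $\phi_0$ positive. By the minimality of $S$, we have $\J_{a_*}\ge C_0$, with equality only for $u=0$. Also $d\phi_0(x_*,\mu_*)=0$.

Consequently, the following holds for any neighbourhood of $z_*$. There are $\delta_0>0$ and a neighbourhood of $(a_*,\phi_0)$ such that, for $(a,\phi)$ in it and small $h$,
\begin{equation}\label{eq:localise}
\text{every discrete extremal of cost at most $V(a)+\delta_0$ starts in the given neighbourhood.}
\end{equation}
Indeed, by Lemma~\ref{lem:compact} the exact trajectory with the same initial value has its final state near $x_*$. Its final costate is $-d\phi+O(h^p)$, which is small. Applying $\varphi_T^{-1}$ proves \eqref{eq:localise}.

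\emph{Step 3: choice of the data.} For a one-form $\eta$, put $\mathcal I\eta(y)=\int_0^1\eta_{ty}(y)\,dt$. Poincar\'e's homotopy formula reads
\begin{equation}\label{eq:homotopy}
\eta_y=d(\mathcal I\eta)_y+\int_0^1t\,(d\eta)_{ty}(y,\cdot)\,dt.
\end{equation}
Let $\mathcal P$ be the space of polynomials in $y$ of degree less than $\ell$ without constant term. Let $\Xi$ range over the polynomial maps of degree less than $\ell$ near the identity, translations included. Define
\[
\mathcal T_{h,\phi}(a,\Xi)=\text{the $(\ell-1)$-jet of }\mathcal I(\Xi^*\eta_{a,h})\text{ at }0,
\]
with $\eta_{a,0}=dF_a$. Then $\mathcal T_{0,\phi_0}(a_*,\mathrm{id})=|w|^2+|\zeta|^4$.

The derivative of $\mathcal T_{0,\phi_0}$ at this point is onto $\mathcal P$. Variations of $\Xi$ produce the jets in the ideal generated by $w_i$, $|\zeta|^2\xi_1$ and $|\zeta|^2\xi_2$. Modulo this ideal, variations of $a$ produce $P_1,\dots,P_d$. These span the quotient, because a monomial $\zeta^k\bar\zeta^{\,l}$ lies in the complexified ideal unless $kl=0$ or $k=l=1$.

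Restrict to an affine slice on which the derivative is invertible. The maps $\mathcal T_{h,\phi}$ converge in $C^1$ to $\mathcal T_{0,\phi_0}$ as $(h,\phi)\to(0,\phi_0)$. Given any neighbourhood $\mathcal W$ of $(a_*,\mathrm{id})$, the inverse function theorem therefore provides an open neighbourhood $\mathcal U$ of $\phi_0$ with this property: for $\phi\in\mathcal U$ and all small $h$ and $\alpha>0$, there is $(a,\Xi)\in\mathcal W$ with
\begin{equation}\label{eq:jet}
\mathcal I(\Xi^*\eta_{a,h})=|w|^2+(|\zeta|^2-\alpha^2)^2-\alpha^4+O(|y|^\ell).
\end{equation}
Put $\eps=h^r$. By \eqref{eq:homotopy} and Step 1,
\begin{equation}\label{eq:model}
\Xi^*\eta_{a,h}=d\bigl(|w|^2+(|\zeta|^2-\alpha^2)^2\bigr)+\eps A_y(y,\cdot)+O(|y|^{\ell-1}).
\end{equation}
Here $A_y$ is a bounded skew form with $|A_y(\partial_{y_1},\partial_{y_2})|\ge c_0>0$ on a ball $|y|\le r_0$. Once $r_0$, $\mathcal W$, $\mathcal U$ and $h$ are small, the constants are uniform, and they remain valid under further shrinking.

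\emph{Step 4: the valley contains no solution.} Suppose that \eqref{eq:model} vanishes at a point with $0<|y|\le r_0$. Its $w$-components give $|w|\le C(r_0^{\ell-2}+\eps)|y|$. For small $r_0$ and $h$, it follows that $\zeta\ne0$ and that $|w|/|\zeta|$ is as small as we wish.

Evaluate \eqref{eq:model} on the vector $(i\zeta,0)$. The first term vanishes, the second has modulus at least $\frac12c_0\eps|\zeta|^2$, and the third is $O(|\zeta|^\ell)$. Thus
\begin{equation}\label{eq:angular}
\eps\le C_1|\zeta|^{\ell-2}.
\end{equation}
Evaluation on $(\zeta,0)$ now gives $|\zeta|^2-\alpha^2=O(|\zeta|^{\ell-2})$, so $|\zeta|\le2\alpha$ if $r_0$ is small. With the choice
\[
\alpha=\tfrac14(\eps/C_1)^{1/(\ell-2)},
\]
this contradicts \eqref{eq:angular}. Hence $y=0$ is the only zero in the ball.

\emph{Step 5: comparison of costs.} Having fixed $r_0$, shrink $\mathcal W$ and $\mathcal U$ so that $a\in K$ and so that the discrete extremals in \eqref{eq:localise} correspond to zeros with $|y|\le r_0$. Then
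\[
V_h(a)\ge\min\bigl\{V(a)+\delta_0,\ F_a(\Xi(0))-O(h^p)\bigr\}.
\]
On the other hand, every value of $F_a$ is the cost of a control. At $y_\alpha=(\zeta,w)=(\alpha,0)$, equations \eqref{eq:eta} and \eqref{eq:jet} give
\[
V(a)\le F_a(\Xi(y_\alpha))=F_a(\Xi(0))-\alpha^4+O(\alpha^\ell+h^p).
\]
The assumption $4r<(\ell-2)p$ means that $h^p=o(\alpha^4)$. Therefore $V_h(a)-V(a)\ge\alpha^4/2$ for small $h$, concluding the proof.
\end{proof}

Intersecting $\mathcal U$ with the set $\mathcal G$ of Theorem~\ref{thm:generic} gives the following

\begin{corollary}\label{cor:exact}
Let $d\in\{13,14,15\}$, and assume \ref{H1} and \ref{H2} with $r=p$. For all $\phi$ in a non-empty open set, $e_h(\phi)/h^{\theta_dp}$ stays between two positive constants as $h\to0$.
\end{corollary}

\begin{remark}
Positive polynomials are dense in $\F$, so $\mathcal U$ contains polynomial terminal costs. The lower bound persists if the cost of each $u[z_0]$ is evaluated exactly. It concerns exact solutions of the discrete equations and the worst datum in $K$, which depends on $h$. At a fixed datum with a non-degenerate minimiser, every integrator keeps order $p$.
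\end{remark}

\section{Example -- Runge-Kutta methods}\label{sec:RK}

Consider a Runge-Kutta method $(\mathsf a_{ij},\mathsf b_i)$ of order exactly $p$, applied to the Hamiltonian system. For a rooted tree $\tau$ with $|\tau|$ vertices, define as usual
\[
\Phi_i(\bullet)=1,\qquad\Phi_i([\tau_1,\dots,\tau_k])=\prod_{l=1}^k\sum_j\mathsf a_{ij}\Phi_j(\tau_l),
\]
and put
\[
\mathsf m_{ij}=\mathsf b_i\mathsf a_{ij}+\mathsf b_j\mathsf a_{ji}-\mathsf b_i\mathsf b_j,\qquad M(\tau,\tau')=\sum_{i,j}\mathsf m_{ij}\Phi_i(\tau)\Phi_j(\tau').
\]
The method is symplectic if and only if all $M(\tau,\tau')$ vanish \cite[Section VI.7]{HLW}. Otherwise, fix a pair with $M(\tau,\tau')\ne0$ for which $|\tau|+|\tau'|=r+1$ is least. The number $r$ is the order of pseudo-symplecticity \cite{aubry}. A \emph{branch} of a tree is the subtree formed by a non-root vertex and its descendants. Let $n_0$ be three plus the number of distinct branches of $\tau$ and $\tau'$, so that $n_0\le r+2$.

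\begin{proposition}\label{prop:RK}
Fix a non-symplectic Runge-Kutta method, $n\ge n_0$, $T>0$ and $x^0_*$. Among the systems $(f,\rho)$ with $n$ degrees of freedom and $n$ inputs, those that satisfy \ref{H1} and \ref{H2} with this $r$ are open and dense for locally uniform convergence of all derivatives.
\end{proposition}
\begin{proof}
For tangent vectors $Z$, $Z'$ with linearised stage slopes $k_i$, $k_i'$, the standard computation for quadratic invariants \cite[Section IV.2]{HLW} gives
\begin{equation}\label{eq:defect}
(\psi_h^*\omega-\omega)(Z,Z')=-h^2\sum_{i,j}\mathsf m_{ij}\,\omega(k_i,k_j').
\end{equation}
Expansion of the slopes in trees shows that $\psi_h^*\omega-\omega=h^{r+1}\varpi+O(h^{r+2})$, where $\varpi$ is polynomial in the derivatives of $\mathcal H$. Summation over the steps yields the expansion in \ref{H2}, with
\[
\Omega=\int_0^T\varphi_t^*\varpi\,dt.
\]

We first construct one system on which $\Omega$ is non-zero in the costate directions. If $r=1$, take $\ddot q=u$ and the initial variations $(\delta\lambda_q,\delta\lambda_v)=(0,1)$ and $(1,0)$. Then $\omega(k_i,k_j')=1$ at all times, and so $\Omega(Z,Z')=-TM(\bullet,\bullet)\ne0$.

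If $r\ge2$, we may assume $|\tau'|\ge2$. Following the usual proof of the independence of elementary differentials, introduce a velocity $w_\sigma$ for each branch $\sigma$. Put $g_\bullet=1$ and $g_{[\sigma_1,\dots,\sigma_k]}=w_{\sigma_1}\cdots w_{\sigma_k}$. With three further velocities, consider
\[
\dot w_\sigma=g_\sigma(w),\qquad\dot v_1=u,\qquad\dot v_2=g_\tau(w)v_1,\qquad\dot v_3=g_{\tau'}(w)v_2.
\]
Take the free motion with $v_1=v_2=v_3=0$ and $w(1)=0$. We vary only the initial costates $\lambda_1,\lambda_2,\lambda_3$ of $v_1,v_2,v_3$. The variations of $w$ and of all other costates then vanish. Omitting $\delta$ from the notation, the remaining ones obey the equations above with $u=\lambda_1$, together with
\[
\dot\lambda_1=-g_\tau\lambda_2,\qquad\dot\lambda_2=-g_{\tau'}\lambda_3,\qquad\dot\lambda_3=0.
\]
Let $Z$ and $Z'$ start at $t=0$ with $\lambda=(1,0,0)$ and $\lambda'=(0,0,1)$. Along $Z$, the costate is constant and $v_1=t$. In one step from $t=1$, the stage values of $g_\sigma$ are $h^{|\sigma|-1}\Phi_i(\sigma)$. Hence
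\[
\omega(k_i,k_j')=h^{|\tau|-1}\Phi_j(\tau)\bigl(\lambda_2'(1)+O(h^{|\tau'|})\bigr)+h^{r-1}\Phi_i(\tau)\Phi_j(\tau')\bigl(1+O(h)\bigr).
\]
By minimality, $M(\bullet,\tau)=0$. Thus \eqref{eq:defect} gives $\varpi(Z,Z')=-M(\tau,\tau')\ne0$ at $t=1$, and the integral of $\varpi(Z,Z')$ over $[0,T']$ is non-zero for some $T'>0$. Multiplying $f$ and $\rho\rho^\top$ by $T'/T$ changes the horizon to $T$. A translation of the variables adjusts the initial state, since the positions play no role.

In both cases, append double integrators to reach $n$ degrees of freedom, and cut off $f$ away from the free motion. Since $\Omega$ depends continuously on the system, we may also replace $\rho$ by $(\rho\rho^\top+\eps\,\mathrm{Id})^{1/2}$ with small $\eps>0$. The resulting system satisfies \ref{H1} and \ref{H2}.

Both hypotheses are open conditions. Systems with bounded analytic coefficients are dense, so one of them satisfies both. Along the segment from it to any other such system, the controllability Gramian and $\Omega$ depend analytically on the parameter. The hypotheses therefore fail at only finitely many points of the segment, which proves density.
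\end{proof}

In particular, $r\ge p$. For a collocation method with $s$ nodes $\mathsf c_k$, the bushy trees $\tau_i$ with $i\le s$ vertices have $\Phi_k(\tau_i)=\mathsf c_k^{i-1}$. The collocation conditions give
\[
M(\tau_i,\tau_j)=\frac{i+j}{ij}\Bigl(\sum_k\mathsf b_k\mathsf c_k^{i+j-1}-\frac1{i+j}\Bigr).
\]
Unless the nodes are Gaussian, we have $p<2s$ and can take $i+j=p+1$. The bracket is then the first non-zero quadrature error, so $r=p$ and $n_0\le4$. This covers the explicit and implicit Euler methods and the Radau IIA and Lobatto IIIA families. For the classical method of order four,
\[
M\bigl([\bullet],[[\bullet]]\bigr)=\tfrac1{24}+\tfrac1{16}-\tfrac1{12}=\tfrac1{48},
\]
so $r=p=4$ and $n_0=5$. Combining these observations with Theorems~\ref{thm:generic} and~\ref{thm:reduction} gives the following

\begin{corollary}
Let the data be the initial states, ranging over a compact set $K\subset\R^{2n}$ with non-empty interior. Consider the classical Runge-Kutta method or a non-Gauss collocation method, and let $p$ be its order.
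\begin{enumerate}
\item If $n\le6$, then $e_h(\phi)=O(h^p)$ for every system and an open dense set of terminal costs.
\item If $n\ge7$, then every system in an open dense set of systems with $n$ inputs has a non-empty open set of terminal costs with $e_h(\phi)\ge c\,h^{4p/(n-2)}$ for small $h$. For $n=7$, the order is exactly $4p/5$ on a non-empty open set.
\end{enumerate}
For any other non-symplectic Runge-Kutta method, the lower bound holds with exponent $4r/(n-2)$ as soon as $n\ge n_0$ and $n>2+4r/p$.
\end{corollary}

For instance, with eighteen degrees of freedom the classical fourth-order method has order at most one on these open sets. On the same problems, the second-order variational integrators of \cite{source} keep order two by Corollary~\ref{cor:symplectic}.

\section{Conclusion and future work}

We have determined when the bifurcation phenomena of \cite{MO19,MO20} begin to affect the order with which the value function of \eqref{eq:ocp} is computed. With at most twelve data, all integrators keep their order for generic terminal costs. From thirteen on, those satisfying \ref{H1} and \ref{H2} with $r=p$ lose order on open sets of terminal costs. For every non-symplectic Runge-Kutta method, the order that can be guaranteed generically tends to zero as the number of degrees of freedom grows. All of this happens on a fixed time interval.

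The exact generic exponent for $d\ge16$ remains open. Minima of corank three appear there, and the planar argument of Proposition~\ref{prop:plane} no longer applies. Terminal constraints and control bounds are not treated here. It would also be of interest to find the threshold when the terminal cost is quadratic and only the dynamics vary.

\end{document}
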